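\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fn}{\mathcal{F}_{\varepsilon_n}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wh}{\widehat}
\newcommand{\pf}[1]{\medskip\noindent PROOF OF #1\par\smallskip\noindent}
\newcommand{\done}{\hfill$\Box$\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large\bf On exponential bounds for kernel regression with nonignorable missing responses: a correction and a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The main theorem of Mojirsheibani, Pouliot and Shakhbandaryan (arXiv:2212.02867, Theorem 2) is an exponential bound on the $L_2$ error of a kernel regression estimator whose missingness parameter is selected from a finite cover. We show that this theorem is false as stated, even for an identifiable model with two candidate parameters. We then give a short, self-contained proof of its inequality, in a stronger form, for the same data, kernel estimators and covers. Two changes are made. The selection rule is replaced, and the regression curve is assumed to be identifiable, which for closed parameter classes is necessary for any estimator. The proof rests on one bounded-differences estimate that is uniform in the parameter, and it needs no density or smoothness conditions. The same estimate gives Theorem 1 of that paper in full, as well as a bound for designs with a follow-up subsample.
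\end{abstract}

\noindent{\bf MSC2020 subject classifications:} Primary 62G08; secondary 62G05

\smallskip\noindent
{\bf Keywords and phrases:} Kernel regression, nonignorable nonresponse, identifiability, bounded differences.

\section{Introduction}

Let $(X,Y)$ take values in $\mathbb{R}^d\times[-L,L]$, let $\mu$ be the law of $X$, and let $m(x)=E[Y|X=x]$. For complete data, Devroye and Krzy\.{z}ak (1989) proved that the $L_1(\mu)$ error of the Nadaraya--Watson estimator of $m$ has exponentially small tails, whatever $\mu$ may be. Suppose now that $Y$ is recorded only when an indicator $\Delta$ equals one, and that
\begin{equation}\label{model}
\pi(x,y):=P\{\Delta=1\,|\,X=x,Y=y\}=\frac{1}{1+e^{g(x)}\varphi^*(y)},
\end{equation}
where $g$ and $\varphi^*>0$ are unknown. The case $\varphi^*(y)=e^{\gamma^*y}$ is the model of Kim and Yu (2011).

Mojirsheibani, Pouliot and Shakhbandaryan (2022), henceforth MPS, attach a kernel estimator $\wh m_\varphi$ to each candidate $\varphi$ and select $\varphi$ by minimizing an inverse-weighted prediction error. Their Theorem 2, restated as (\ref{MPS}) below, asserts an exponential bound for the result. Its proof treats the weights of every candidate as unbiased, although this is guaranteed only for $\varphi^*$. We know of no other proof, and of no earlier counterexample. The closest later work, Mojirsheibani (2025) on functional classification, obtains unbiased weights by following up some nonrespondents. We recall that the 2024 journal version of MPS also uses a follow-up subsample, but we have not had its text at hand. All our statements about MPS concern the preprint of December 2022.

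This paper does three things. (i) It bounds the error of $\wh m_\varphi$ for all $\varphi$ at once, which gives Theorem 1 of MPS in a few lines. (ii) It disproves Theorem 2 of MPS, so that no proof of that exact statement can be offered. (iii) It proves the inequality of that theorem for a corrected selection rule, first from the original data under an identifiability condition, and then without that condition when a follow-up subsample is available.

The simplification comes from separating smoothing from selection. Once (i) is known, any data-dependent $\varphi$ may be substituted into $\wh m_\varphi$. Our selection criterion involves no division by an estimated probability, so $L_1$ estimates suffice to control it. The pointwise kernel bounds, lower bounds on random denominators and union bounds over sample points used by MPS are then unnecessary. The only result quoted in the proofs of the theorems is McDiarmid's inequality.

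Section 2 states the results, and Section 3 records their consequence for classification. The proofs are in Section 4, except that the counterexample is verified in the Appendix.

\section{Main results}

\subsection{The family of estimators and a uniform bound}

The data are $n$ iid copies of $(X,\Delta,\Delta Y)$. They are divided into a training sample of size $N$ (called $m$ in MPS) and a validation sample of size $\ell=n-N$, with index sets $\mathcal{I}_N$ and $\mathcal{I}_\ell$. We write $\|\cdot\|_p$ for the $L_p(\mu)$ norm and $\|\cdot\|_\infty$ for the supremum norm, and we put $0/0=0$. For a bounded function $u$ of $(\Delta,\Delta Y)$, with value $u_i$ at the $i$th observation, let
\begin{equation}\label{NW}
\bar u(x)=E[u\,|\,X=x],\qquad
\wh u(x)=\frac{\sum_{i\in\mathcal{I}_N}u_i\,\K((x-X_i)/h)}{\sum_{i\in\mathcal{I}_N}\K((x-X_i)/h)}.
\end{equation}
As in Section 2.1 of MPS, the kernel $\K\ge0$ is always \emph{regular}. This means that $\K\ge b>0$ on a ball $S_r$ of radius $r>0$ about the origin, and that $\int\sup_{w\in v+S_r}\K(w)\,dv<\infty$.

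For $k=1,2$, put $\eta_k(x)=E[\Delta Y^{2-k}|X=x]$ and $\psi_k(x;\varphi)=E[\Delta Y^{2-k}\varphi(Y)|X=x]$, and let $\wh\eta_k$, $\wh\psi_k$ be their estimates (\ref{NW}). Define
\[
m_\varphi=\eta_1+\frac{\psi_1(\cdot\,;\varphi)}{\psi_2(\cdot\,;\varphi)}(1-\eta_2),\qquad
\wh m_\varphi=\wh\eta_1+\frac{\wh\psi_1(\cdot\,;\varphi)}{\wh\psi_2(\cdot\,;\varphi)}(1-\wh\eta_2).
\]
Writing $X=(Z,V)$, we also need
\[
q(x)=E[1-\Delta|X=x],\quad q^\circ(z)=E[1-\Delta|Z=z],\quad \psi^\circ(z;\varphi)=E[\Delta\varphi(Y)|Z=z].
\]
Besides (\ref{model}), the hypotheses of MPS are the following.

\begin{description}\itemsep0pt
\item[Assumption (A).] $\pi_{\min}:=\inf\pi>0$.
\item[Assumption (B).] $h\to0$ and $Nh^d\to\infty$. Also, $\K$ is a density with finite first moments.
\item[Assumption (C).] $Z$ has a compactly supported density that lies between two positive constants on its support and has bounded first partial derivatives in the interior.
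\item[Assumption (D).] There is $\varrho_0>0$ such that $\psi_2(\cdot\,;\varphi)\ge\varrho_0$ $\mu$-a.e.\ for each $\varphi\in\F$.
\item[Assumption (E).] $q^\circ$ and $\psi^\circ(\cdot\,;\varphi)$ have bounded first partial derivatives on the support of $Z$.
\item[Assumption (F).] The class $\F$ of candidates $\varphi:[-L,L]\to(0,B]$ contains $\varphi^*$ and is totally bounded for $\|\cdot\|_\infty$.
\item[Assumption (G).] The function $g$ in (\ref{model}) depends on $x=(z,v)$ only through $z$.
\end{description}

None of our upper bounds uses (C), (E) or the second sentence of (B). As in MPS, the threshold implied by ``large $n$'' may depend on the distribution and on the size of the deviation considered.

\begin{thm}\label{T1}
(i) Under (B), (D) and (F) there is $c>0$, depending only on $\K,L,B,\varrho_0$, such that for every $s>0$ and all large $n$,
\[
P\Big\{\sup_{\varphi\in\F}\|\wh m_\varphi-m_\varphi\|_1>s\Big\}\le e^{-cNs^2}.
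\]
(ii) (Theorem 1 of MPS.) Let $N=n$ and $\varphi^*(y)=e^{\gamma^*y}$, and assume (A), $h\to0$ and $nh^d\to\infty$. Let $\wh\varphi(y)=e^{\wh\gamma y}$ for an arbitrary estimator $\wh\gamma$. For every $\epsilon>0$ and $1\le p<\infty$ there are $c',C_0>0$ such that, for all large $n$,
\[
P\{\|\wh m_{\wh\varphi}-m\|_p^p>\epsilon\}\le e^{-c'n}+P\{|\wh\gamma-\gamma^*|>C_0\}.
\]
\end{thm}

\subsection{The selection rule of MPS}

Let $\varepsilon_n\downarrow0$, and let $\Fn\subset\F$ be a finite $\varepsilon_n$-cover of $\F$ for $\|\cdot\|_\infty$. Estimate $q^\circ$ and $\psi^\circ$ as in (\ref{NW}), with $Z$ in place of $X$, a kernel $\mathcal{H}$ and a bandwidth $\lambda$. Substituting these estimates into
\[
\pi_\varphi(z,y)=\big[1+q^\circ(z)\varphi(y)/\psi^\circ(z;\varphi)\big]^{-1}
\]
gives $\wh\pi_\varphi$. MPS select
\begin{equation}\label{old}
\wh\varphi_n=\argmin_{\varphi\in\Fn}\ \frac1\ell\sum_{i\in\mathcal{I}_\ell}\frac{\Delta_i}{\wh\pi_\varphi(Z_i,Y_i)}\,|\wh m_\varphi(X_i)-Y_i|^2 .
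\end{equation}
Their Theorem 2 asserts that, under (A)--(G), for every $t>0$ and all large $n$,
\begin{equation}\label{MPS}
P\{\|\wh m_{\wh\varphi_n}-m\|_2^2>t\}\le c_4|\Fn|e^{-c_5\ell t^2}+c_6\,\ell\,|\Fn|\big(e^{-c_7Nh^d}+e^{-c_8Nh^dt^2}\big),
\end{equation}
with positive constants that are free of $N$, $\ell$, $n$ and $t$.

\medskip\noindent{\bf An Example.}
Let $(Z,V)$ be uniform on $[0,1]\times[-1,1]$, and let $Y\in\{-1,1\}$ have $m(z,v)=\alpha v$, where $0\le\alpha\le1$. Let $\Delta$ be a fair coin independent of $(X,Y)$, so that $g=0$ and $\varphi^*=1$. Take $\Fn=\F=\{\varphi^*,\varphi_1\}$ with $\varphi_1(y)=3^{y/2}$. Let $\K$ and $\mathcal{H}$ be the indicators of $[-\frac12,\frac12]^2$ and $[-\frac12,\frac12]$, and let $h=\lambda=n^{-1/4}$ and $N=\lceil n/2\rceil$. Assumptions (A)--(G) hold, with $\pi_{\min}=1/2$, $B=\sqrt3$ and $\varrho_0=1/(2\sqrt3)$. The right side of (\ref{MPS}) tends to zero for every $t>0$ and every choice of the constants.

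\begin{thm}\label{T2}
In this example, $P\{\|\wh m_{\wh\varphi_n}-m\|_2^2>1/20\}\to1$ for every sufficiently small $\alpha\ge0$. Hence Theorem 2 of MPS is false.
\end{thm}

\begin{rem}\rm
The faulty step is the identity $E[\Delta/\pi_\varphi(Z,Y)\,|\,X,Y]=1$, used in Remark 2 of MPS and in the proof of their Theorem 2. Its left side is in fact $\pi/\pi_\varphi$. If the identity does hold for every $\varphi\in\F$, then each $\varphi$ can play the role of $\varphi^*$ in (\ref{model}), and $m_\varphi=m$ by Lemma \ref{L2}. In that case Theorem \ref{T1}(i) and (\ref{p}) below already give (\ref{MPS}) for the unchanged rule (\ref{old}).
\end{rem}

\subsection{The corrected theorem}

The weights of a candidate can be tested against the data. Indeed, $E[1-\Delta/\pi_\varphi(Z,Y)\,|\,X=x]=\zeta_\varphi(x)/\psi^\circ(z;\varphi)$, where
\[
\zeta_\varphi(x)=q(x)\,\psi^\circ(z;\varphi)-q^\circ(z)\,\psi_2(x;\varphi).
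\]
Put $D(\varphi)=\|\zeta_\varphi\|_1$, and let $\overline\F$ be the closure of $\F$ for $\|\cdot\|_\infty$. Assumption (D) passes to $\overline\F$, so $m_\varphi$ is defined there.

\medskip\noindent{\bf Assumption (I).} If $\varphi\in\overline\F$ and $D(\varphi)=0$, then $m_\varphi=m$ $\mu$-a.e.

\medskip
Let $\wh\zeta_\varphi$ be obtained by replacing the four factors in $\zeta_\varphi$ with their kernel estimates from the first $\lceil n/2\rceil$ observations. Here we take $\mathcal{H}$ regular, $\lambda\to0$ and $n\lambda^{\dim Z}\to\infty$; for instance, $\lambda=h$ will do. Select
\begin{equation}\label{new}
\widetilde\varphi_n=\argmin_{\varphi\in\Fn}\wh D(\varphi),\qquad
\wh D(\varphi)=\frac1{\lfloor n/2\rfloor}\sum_{i>\lceil n/2\rceil}|\wh\zeta_\varphi(X_i)|.
\end{equation}
The two halves need not agree with the training and validation samples, because no independence between $\widetilde\varphi_n$ and $\wh m_\varphi$ will be used.

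\begin{thm}\label{T3}
(i) Assume (B), (D), (F), (G) and (I). For every $t>0$ there is $c(t)>0$ such that, for all large $n$,
\begin{equation}\label{main}
P\{\|\wh m_{\widetilde\varphi_n}-m\|_2^2>t\}\le e^{-c(t)N}\le e^{-Nh^d}.
\end{equation}
In particular, (\ref{MPS}) holds for $\widetilde\varphi_n$ with $c_4=\dots=c_8=1$, for every split and every sequence of covers.

(ii) Suppose that (A)--(G) hold, that $\F$ is closed, and that (I) fails. Then a second distribution satisfies (A)--(G), gives the data the same law, and has a different regression function. No estimator is consistent under both distributions.
\end{thm}

\begin{rem}\rm
Part (i) departs from the statement of MPS in two respects, and neither departure can be dropped. In the example, $\zeta_{\varphi_1}$ is a nonzero constant times $\alpha v$, and $m_{\varphi_1}\ne m$ (see the Appendix). For small $\alpha>0$, (I) holds and the rule (\ref{old}) still fails, so the rule has to change. For $\alpha=0$, (I) fails, so by part (ii) no estimator satisfies (\ref{MPS}) under (A)--(G) alone. Closed classes include all finite classes and the class $\{e^{\gamma y}:|\gamma|\le M\}$ treated by MPS.
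\end{rem}

\begin{rem}\rm
The restriction $E[\Delta/\pi\,|\,X]=1$, and the need for $V$ to be informative about $Y$, are well known; see d'Haultf{\oe}uille (2010), Wang, Shao and Kim (2014), and Shao and Wang (2016). Minimizing an estimated conditional moment over a compact class is also classical; see Newey and Powell (2003). MPS mention related criteria in their Remark 2, and report that their method does not cover them.
\end{rem}

\subsection{Selection with a follow-up subsample}

Assumptions (G) and (I) can be exchanged for additional data. Let $\delta_i$ be iid Bernoulli$(p_n)$ variables, $p_n>0$, independent of the sample. Suppose that a missing $Y_i$, $i\in\mathcal{I}_\ell$, is recovered whenever $\delta_i=1$. With the weights $W_i=\Delta_i+(1-\Delta_i)\delta_i/p_n$ of Mojirsheibani (2025), let
\[
\breve\varphi_n=\argmin_{\varphi\in\Fn}\sum_{i\in\mathcal{I}_\ell}W_i\,|\wh m_\varphi(X_i)-Y_i|^2 .
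\]

\begin{thm}\label{T4}
Assume (B), (D) and (F), and let $c$ be as in Theorem \ref{T1}(i). For every $t>0$ and all large $n$,
\[
P\{\|\wh m_{\breve\varphi_n}-m\|_2^2>t\}\le|\Fn|\,e^{-\ell p_nt/(768L^2)}+e^{-cNt^2/(64L^2)}.
\]
\end{thm}

The left side vanishes for $t\ge4L^2$, so this bound implies (\ref{MPS}) for $\breve\varphi_n$ when $\inf_np_n>0$. Theorems \ref{T3}(i) and \ref{T4} extend to every $L_p$ norm, by boundedness for $p>2$ and by H\"older's inequality for $p<2$.

\section{Application to classification}

Let $Y\in\{0,1\}$, let $L^*$ be the Bayes error, and let $L_n$ be the conditional error probability of the rule that predicts 1 when $\wh m_{\widetilde\varphi_n}(x)>1/2$. Then $L_n-L^*\le2\|\wh m_{\widetilde\varphi_n}-m\|_1$ (Devroye, Gy\"orfi and Lugosi (1996), Theorem 2.2). Under the conditions of Theorem \ref{T3}(i) it follows that
\[
P\{L_n-L^*>t\}\le e^{-c(t^2/4)N}
\]
for every $t>0$ and all large $n$. If $N/\log n\to\infty$, the Borel--Cantelli lemma shows that the classifier and the regression estimator are both strongly consistent, however fast $|\Fn|$ grows.

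\section{Proofs of the main results}

We use the inequality of McDiarmid (1989): if $\Xi$ is a function of $N$ independent variables that changes by at most $a$ when one of them is changed, then $P\{\Xi-E\Xi\ge s\}\le e^{-2s^2/(Na^2)}$ for $s>0$. For averages this is Hoeffding's inequality.

The first lemma follows the covering and concentration argument of Devroye and Krzy\.{z}ak (1989), with a supremum inserted; see also Gy\"orfi et al.\ (2002, Ch.\ 23). We prove it in full.

\begin{lem}\label{L1}
Let $\mathcal{U}$ be a class of functions of $(\Delta,\Delta Y)$ that is bounded by $A$ and totally bounded for $\|\cdot\|_\infty$. Suppose $h\to0$ and $Nh^d\to\infty$. There is $\rho$, depending only on $\K$, such that for every $s>0$ and all large $n$,
\[
P\Big\{\sup_{u\in\mathcal{U}}\|\wh u-\bar u\|_1>s\Big\}\le e^{-Ns^2/(32A^2\rho^2)}.
\]
\end{lem}

\pf{LEMMA \ref{L1}}
Partition $\mathbb{R}^d$ into congruent cubes $Q_j$ of diameter less than $r$, and put $a_j=b^{-1}\sup_{Q_j}\K$. Since $Q_j\subset v+S_r$ for $v\in Q_j$, regularity gives $\rho:=\sum_ja_j<\infty$. In particular $\K$ is bounded. Let $\kappa(x)=E\K((x-X)/h)$ and $k(x,w)=\K((x-w)/h)/\kappa(x)$. On any cube $w+hQ_j$ we have $\kappa\ge b\,\mu(w+hQ_j)$. Hence $\kappa>0$ $\mu$-a.e., and for all $w$ and $j$,
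\begin{equation}\label{cube}
\int_{w+hQ_j}\frac{d\mu}{\kappa}\le\frac1b,\qquad
\int_{w+hQ_j}k(x,w)\,\mu(dx)\le a_j,\qquad
\int k(x,w)\,\mu(dx)\le\rho .
\end{equation}

We may assume that $\mathcal{U}$ contains the constant $A$. Put
\[
T_u(x)=\frac1N\sum_{i\in\mathcal{I}_N}u_i\,k(x,X_i),\qquad \Xi=\sup_{u\in\mathcal{U}}\|T_u-\bar u\|_1 .
\]
From $T_u=\wh u\,T_1$ we get $|\wh u-T_u|\le|A-T_A|$, so $\|\wh u-\bar u\|_1\le2\Xi$ for all $u$. By (\ref{cube}), changing one observation changes $\Xi$ by at most $2A\rho/N$. McDiarmid's inequality therefore gives the lemma as soon as $E\Xi\le s/4$.

It remains to show that $E\Xi\to0$. By (\ref{cube}), the map $u\mapsto\|T_u-\bar u\|_1$ is $(\rho+1)$-Lipschitz. As $\mathcal{U}$ is totally bounded, it is enough to show that $E\|T_u-\bar u\|_1\to0$ for each fixed $u$.

\emph{Bias.} We have $ET_u=M_h\bar u$, where $M_hf(x)=\int k(x,w)f(w)\,\mu(dw)$. Note that $M_h1=1$ and $\|M_hf\|_1\le\rho\|f\|_1$. If $f$ is bounded and uniformly continuous, with modulus $\omega$, then (\ref{cube}) and dominated convergence give
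\[
\|M_hf-f\|_1\le\iint k(x,w)|f(w)-f(x)|\,\mu(dx)\mu(dw)\le\sum_ja_j\,\omega\Big(h\sup_{v\in Q_j}|v|\Big)\to0 .
\]
Such $f$ are dense in $L_1(\mu)$, so $\|ET_u-\bar u\|_1\to0$.

\emph{Fluctuation.} We have $\operatorname{Var}T_u(x)\le A^2\|\K\|_\infty/(N\kappa(x))$ and $E|T_u(x)-ET_u(x)|\le2A$. A fixed ball $G$ meets $O(h^{-d})$ of the cubes $hQ_j$, so $\int_Gd\mu/\kappa=O(h^{-d})$ by (\ref{cube}). By the Cauchy--Schwarz inequality,
\[
E\|T_u-ET_u\|_1\le O\big((Nh^d)^{-1/2}\big)+2A\,\mu(G^c).
\]
Let $n\to\infty$, and then let $G$ increase to $\mathbb{R}^d$.\done

The second lemma is elementary algebra, also used by MPS. The representation of $m$ goes back to Kim and Yu (2011).

\begin{lem}\label{L2}
Under (D) and (F), the following hold $\mu$-a.e.\ for $\varphi,\varphi'\in\overline\F$: $m_{\varphi^*}=m$, $|m_\varphi|\le L$, $|\wh m_\varphi|\le L$, and
\begin{align}
|m_\varphi-m_{\varphi'}|&\le(2L/\varrho_0)\,\|\varphi-\varphi'\|_\infty,\label{lip}\\
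|\wh m_\varphi-m_\varphi|&\le|\wh\eta_1-\eta_1|+L|\wh\eta_2-\eta_2|+\big(|\wh\psi_1-\psi_1|+L|\wh\psi_2-\psi_2|\big)/\varrho_0 .\label{plug}
\end{align}
\end{lem}

\pf{LEMMA \ref{L2}}
By (\ref{model}), $1-\pi=e^g\varphi^*\pi$. Conditioning on $X$ gives
\begin{equation}\label{tilt}
q=e^g\,\psi_2(\cdot\,;\varphi^*),\qquad m-\eta_1=e^g\,\psi_1(\cdot\,;\varphi^*),
\end{equation}
and eliminating $e^g$ gives $m=m_{\varphi^*}$. The two bounds by $L$ follow from $|\eta_1|\le L\eta_2\le L$ and $|\psi_1|\le L\psi_2$, which also hold for the estimates. Finally, if $|\alpha'|\le L\beta'$ and $\beta\ge\varrho_0$, then
\[
\Big|\frac{\alpha'}{\beta'}-\frac\alpha\beta\Big|
=\frac1\beta\Big|\alpha'-\alpha+\frac{\alpha'}{\beta'}(\beta-\beta')\Big|
\le\frac{|\alpha'-\alpha|+L|\beta'-\beta|}{\varrho_0},
\]
even when $\beta'=0$. Applied to the ratios in $m_\varphi$, $m_{\varphi'}$ and $\wh m_\varphi$, this yields (\ref{lip}) and (\ref{plug}).\done

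In particular, for $p\ge1$,
\begin{equation}\label{p}
\|\wh m_\varphi-m\|_p^p\le(2L)^{p-1}\big(\|\wh m_\varphi-m_\varphi\|_1+\|m_\varphi-m\|_1\big).
\end{equation}
Below, $\varphi_n^\dagger$ denotes a member of $\Fn$ within $\varepsilon_n$ of $\varphi^*$.

\pf{THEOREM \ref{T1}}
\emph{Part (i).} Integrate (\ref{plug}), and apply Lemma \ref{L1} to the class consisting of $\Delta$, $\Delta Y$, $\Delta\varphi(Y)$ and $\Delta Y\varphi(Y)$, $\varphi\in\F$.

\emph{Part (ii).} The class $\F=\{e^{\gamma y}:|\gamma-\gamma^*|\le1\}$ satisfies (F) with $B=e^{(|\gamma^*|+1)L}$, and (D) with $\varrho_0=\pi_{\min}/B$. Put $s=\epsilon/(2(2L)^{p-1})$ and $C_0=\min\{1,s\varrho_0/(2L^2B)\}$. If $|\wh\gamma-\gamma^*|\le C_0$, then $\wh\varphi\in\F$ and $\|\wh\varphi-\varphi^*\|_\infty\le LBC_0$, so $\|m_{\wh\varphi}-m\|_1\le s$ by (\ref{lip}). Now use (\ref{p}) and part (i).\done

\pf{THEOREM \ref{T3}}
\emph{Part (i).} Put $\tau=t/(4L)$. By (\ref{tilt}) and (G), $q^\circ=e^g\psi^\circ(\cdot\,;\varphi^*)$, and so $D(\varphi^*)=0$. Both $\zeta_\varphi$ and $\wh\zeta_\varphi$ are bounded by $B$ and are 2-Lipschitz in $\varphi$. The set $\{\varphi\in\overline\F:\|m_\varphi-m\|_1\ge\tau\}$ is compact by (F) and (\ref{lip}), and the continuous function $D$ is positive on it by (I). Hence there is $\beta>0$ such that, for $\varphi\in\F$,
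\begin{equation}\label{gap}
D(\varphi)\le3\beta\quad\Longrightarrow\quad\|m_\varphi-m\|_1<\tau .
\end{equation}

Call a sequence of events \emph{likely} if, for some $c>0$, they fail with probability at most $e^{-cN}$ for all large $n$. A finite intersection of likely events is likely. The following three events are likely:
\[
\sup_{\varphi\in\F}\|\wh m_\varphi-m_\varphi\|_1\le\tau,\qquad
\sup_{\varphi\in\F}\|\wh\zeta_\varphi-\zeta_\varphi\|_1\le\frac\beta2,\qquad
\sup_{\varphi\in\F}\big|\wh D(\varphi)-\|\wh\zeta_\varphi\|_1\big|\le\frac\beta2 .
\]
For the first, this is Theorem \ref{T1}(i). For the second, $\|\wh\zeta_\varphi-\zeta_\varphi\|_1$ is at most $\max(1,B)$ times the sum of the $L_1$ errors of the four factors. Lemma \ref{L1}, applied to $X$ and to $Z$ with sample size $\lceil n/2\rceil\ge N/2$, controls these uniformly in $\varphi$. For the third, the expression is 4-Lipschitz in $\varphi$, so it suffices to bound it by $\beta/4$ on a fixed finite $(\beta/16)$-cover. At each point of that cover, Hoeffding's inequality applies conditionally on the first half of the data.

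On the intersection of the three events, $|\wh D-D|\le\beta$ throughout $\F$. Therefore, for large $n$,
\[
D(\widetilde\varphi_n)\le\wh D(\varphi_n^\dagger)+\beta\le D(\varphi_n^\dagger)+2\beta\le2\varepsilon_n+2\beta\le3\beta .
\]
By (\ref{gap}) and (\ref{p}), $\|\wh m_{\widetilde\varphi_n}-m\|_2^2\le2L\cdot2\tau=t$. This proves the first inequality in (\ref{main}). The second holds once $h^d\le c(t)$.

\emph{Part (ii).} Take $\varphi\in\F$ with $D(\varphi)=0$ and $\|m_\varphi-m\|_1>0$, and let $a=q^\circ/\psi^\circ(\cdot\,;\varphi)\in(0,1/\varrho_0]$. With $\nu(dx,dy)=P\{X\in dx,Y\in dy,\Delta=1\}$, define a measure $P'$ for $(X,Y,\Delta)$ to be $\nu$ on $\{\Delta=1\}$ and $a(z)\varphi(y)\,\nu(dx,dy)$ on $\{\Delta=0\}$. The $x$-marginal of the second piece is $a\,\psi_2(\cdot\,;\varphi)\,d\mu$, which equals $q\,d\mu$ because $D(\varphi)=0$. Thus $P'$ is a probability measure under which the data have their original law, and (B)--(E) are unaffected. Its selection probability is $1/(1+a(z)\varphi(y))\ge1/(1+B/\varrho_0)$. So (\ref{model}), (A), (F) and (G) hold with $\varphi$ as the true function. By Lemma \ref{L2}, the regression function of $P'$ is $m_\varphi$.\done

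\pf{THEOREM \ref{T4}}
This is the usual hold-out argument; compare Gy\"orfi et al.\ (2002, Ch.\ 7). Write $\mathcal{E}(\varphi)=\|\wh m_\varphi-m\|_2^2$. Apply (\ref{p}), (\ref{lip}) and Theorem \ref{T1}(i) with $s=t/(8L)$. For large $n$, they give $\mathcal{E}(\varphi_n^\dagger)\le t/2$ outside an event of probability at most $e^{-cNt^2/(64L^2)}$.

Condition on a training sample for which this holds, and fix $\varphi\in\Fn$ with $\mathcal{E}:=\mathcal{E}(\varphi)>t$. This $\varphi$ can be selected only if $\sum_{i\in\mathcal{I}_\ell}G_i\le0$, where
\[
G_i=W_i\big\{|\wh m_\varphi(X_i)-Y_i|^2-|\wh m_{\varphi_n^\dagger}(X_i)-Y_i|^2\big\}.
\]
Since $E[W_i|X_i,Y_i]=1$ and $0\le W_i\le1/p_n$, these iid variables satisfy
\[
EG_i=\mathcal{E}-\mathcal{E}(\varphi_n^\dagger)\ge\frac{\mathcal{E}}2,\qquad
|G_i|\le\frac{4L^2}{p_n},\qquad
EG_i^2\le\frac{16L^2}{p_n}\|\wh m_\varphi-\wh m_{\varphi_n^\dagger}\|_2^2\le\frac{48L^2\mathcal{E}}{p_n}.
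\]
Let $\theta=p_n/(192L^2)$. From $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get $Ee^{-\theta G_i}\le1-\theta\mathcal{E}/4\le e^{-\theta t/4}$. Markov's inequality gives $P\{\sum G_i\le0\}\le e^{-\ell\theta t/4}$, and a union bound over $\Fn$ finishes the proof.\done

\section*{Appendix}

\pf{THEOREM \ref{T2}}
On $\{-1,1\}$ the function $\varphi_1$ is a constant multiple of $1+y/2$, and constant factors cancel in $m_\varphi$ and $\pi_\varphi$. Since $Y^2=1$, $E[Y|Z]=0$ and $q=q^\circ=1/2$, we find that $\zeta_{\varphi_1}$ is a nonzero constant times $m$, and that
\[
m_{\varphi_1}=m+\frac{1-m^2}{4+2m},\qquad \frac1{\pi_{\varphi_1}(z,y)}=2+\frac y2,\qquad \frac1{\pi_{\varphi^*}(z,y)}=2 .
\]
Let $R(\varphi)=E[\Delta\,|m_\varphi(X)-Y|^2/\pi_\varphi(Z,Y)]$. At $\alpha=0$ we have $m=0$ and $m_{\varphi_1}=1/4$, so
\[
R(\varphi^*)=1,\qquad
R(\varphi_1)=\frac58\Big(\frac34\Big)^2+\frac38\Big(\frac54\Big)^2=\frac{15}{16},\qquad
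\|m_{\varphi_1}-m\|_2^2=\frac1{16}.
\]
All three quantities are continuous in $\alpha$. Hence, for all small $\alpha\ge0$,
\begin{equation}\label{wrong}
R(\varphi_1)<R(\varphi^*)\qquad\text{and}\qquad\|m_{\varphi_1}-m\|_2^2>1/20 .
\end{equation}

We next check that the criterion in (\ref{old}) tends to $R(\varphi)$ in probability for both candidates. For $z\in[0,1]$, the number $J$ of training points with $|Z_j-z|\le\lambda/2$ is binomial, with success probability at least $\lambda/2$. The variable $Z$ is independent of $(\Delta,Y)$. So, given the $Z_j$, the estimates of the constants $q^\circ$ and $\psi^\circ$ at $z$ are averages of $J$ iid variables in $[0,\sqrt3]$ with the correct means. By Hoeffding's inequality, each estimate errs by more than $s$ with probability at most
\[
2Ee^{-2Js^2/3}\le2\exp\{-(1-e^{-2s^2/3})N\lambda/2\}=o(1/n).
\]
A union bound over the validation sample, together with $\psi^\circ\ge\varrho_0$, shows that
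\[
\max_{i\in\mathcal{I}_\ell}\big|1/\wh\pi_\varphi(Z_i,Y_i)-1/\pi_\varphi(Z_i,Y_i)\big|\to0\quad\text{in probability.}
\]
Also, $\ell^{-1}\sum_{i\in\mathcal{I}_\ell}|\wh m_\varphi(X_i)-m_\varphi(X_i)|$ has mean $E\|\wh m_\varphi-m_\varphi\|_1$, which tends to zero by Theorem \ref{T1}(i) and boundedness. Thus replacing $\wh\pi_\varphi$ and $\wh m_\varphi$ by $\pi_\varphi$ and $m_\varphi$ changes the criterion by $o_P(1)$. The law of large numbers then gives the limit $R(\varphi)$.

By the first inequality in (\ref{wrong}), $P\{\wh\varphi_n=\varphi_1\}\to1$. Since $\|\wh m_{\varphi_1}-m_{\varphi_1}\|_2\to0$ in probability, the second inequality in (\ref{wrong}) proves the theorem.\done

\section*{References}
\begin{description}\itemsep2pt
\item[] Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition.} Springer, New York.
\item[] Devroye, L. and Krzy\.{z}ak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \emph{J. Statist. Plann. Inference} {\bf 23} 71--82.
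\item[] d'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics} {\bf 154} 1--15.
\item[] Gy\"orfi, L., Kohler, M., Krzy\.{z}ak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression.} Springer, New York.
\item[] Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} {\bf 106} 157--165.
\item[] McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics 1989}, 148--188. Cambridge University Press.
\item[] Mojirsheibani, M. (2025). Nonparametric functional data classification and bandwidth selection in the presence of MNAR class variables. arXiv:2509.08978.
\item[] Mojirsheibani, M., Pouliot, W. and Shakhbandaryan, A. (2022). On regression and classification with possibly missing response variables in the data. arXiv:2212.02867. Journal version: \emph{Metrika} (2024).
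\item[] Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} {\bf 71} 1565--1578.
\item[] Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. \emph{Biometrika} {\bf 103} 175--187.
\item[] Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statistica Sinica} {\bf 24} 1097--1116.
\end{description}

\end{document}
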